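# Counterfeit Random Schedulers in Game-Theoretic Models of Norm Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Istrate, Marathe and Ravi showed that a fair adaptive scheduler can stop the diffusion of a risk-dominant norm in Peyton Young's model. We show that, at low enough noise, this can be done by a scheduler whose sequence of activations is *exactly* independent and uniform. Hence no fairness condition on the schedule that the random scheduler satisfies can protect the norm. Our main result applies to every network with edge weights at least one and no isolated agents, at noise levels that do not depend on the network. Starting from the dominated norm, a scheduler that knows the parameters of the model keeps the number of adopters at most $\lceil n/(N-O(1))\rceil$ forever. Here $1/N$ is the odds of a mistake against a single neighbor of weight one. On stars this bound is asymptotically optimal. We also determine, on each fixed network and up to a logarithmic factor, the entropy rate that a fair scheduler needs in order to overturn risk dominance.

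## 1 Introduction

A coordination game has several equilibria, and rationality alone does not say which of them a population will adopt. The theory of learning in games answers by specifying a dynamics. In Peyton Young's model of norm diffusion [15], agents on a network revise their strategies one at a time and occasionally make mistakes. When mistakes are rare, the population spends almost all its time at the risk-dominant equilibrium. On *close-knit* networks most agents adopt it after a linear number of revisions.

These conclusions assume that each revising agent is drawn uniformly at random. Real populations are not activated in this way, so one would like to know which properties of the *scheduler* matter. Istrate, Marathe and Ravi [9] studied this question adversarially. They extended the selection of the risk-dominant norm to non-adaptive schedulers and to *contagion*, in which the active agent follows a random walk. They also gave an adaptive scheduler that blocks the norm, although it activates everybody within $O(n\log n)$ steps with high probability, as the random scheduler does. The same program was later applied to Schelling's segregation model [8].

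The blocking scheduler of [9] is easy to recognize from its list of activations, since it goes through the agents in a fixed order, with repetitions. One might therefore hope that the positive results extend to adaptive schedulers under a more demanding notion of fairness. The most demanding notion that admits the random scheduler asks that the whole infinite sequence of activations have the same law as under random scheduling. We call a scheduler that meets this requirement a *counterfeit* of the random scheduler. No test applied to the schedule can tell the two apart.

We show that even this requirement is not enough. On a fixed network, as the noise vanishes, counterfeits of any contagion scheduler can select any prescribed strict equilibrium (Theorem 1). For the random scheduler that construction needs mistake probabilities of at most $1/n$, so it says nothing about large populations at fixed noise. Our main result (Theorem 2) removes this restriction. Below a noise level that depends only on the payoffs, a counterfeit of the random scheduler preserves an established dominated norm forever, on every network with edge weights at least one and no isolated agents. Its bound on the number of adopters is asymptotically optimal in the worst case. On an explicit family of close-knit networks, at small constant noise, a counterfeit even makes the dominated norm spread in linear time (Theorem 3).

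What does protect the risk-dominant norm is predictability. On a fixed network with potential barrier $\Gamma$ and inverse noise $\beta$, all fair adaptive schedulers of entropy rate $o(e^{-\beta\Gamma})$ select it, while rate $O(\beta e^{-\beta\Gamma})$ suffices to block it from a suitable initial state (Theorem 4). Fairness here means that everybody is likely to be scheduled within a bounded number of steps.

The closest earlier result that we know is the blocking scheduler of [9]. Other challenges to equilibrium selection change the mistake probabilities [3], the sets of agents that revise together [1, 10], or the payoffs that agents perceive [4, 12]. We leave the payoffs, the choice rule and the law of the schedule unchanged, and alter only the dependence between the schedule and past choices.

Exact equality of laws is the standard of perfect security in steganography [5]. It has also been studied for adversaries in Markov decision processes [14], where the law to be preserved is that of the states. Our methods are closest to the *avoidance couplings* of Angel, Holroyd, Martin, Wilson and Winkler [2], in which random walks keep their individual laws but never collide. Two devices used below appear in the proof of their Theorem 3.1: an induction on the conditional law of the hidden part of a process, and a lower bound that compares the exponential rates of two long events.

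## 2 Preliminaries

The agents are the $n$ vertices of a graph $G=(V,E)$ with edge weights $w_{uv}=w_{vu}$. Throughout, a *network* has no isolated vertices and has all weights at least one. The second condition fixes the scale of the noise parameter. We write $d_v$ for the number of neighbors of $v$. A *state* is an element of $\{\mathbf A,\mathbf B\}^V$.

### 2.1 Schedulers

At step $t=1,2,\dots$ a *scheduler* chooses an agent $v_t$. This agent revises its strategy, taking the system from $x_{t-1}$ to $x_t$. The choice of $v_t$ may depend on the earlier states and activations, and on private coins. Averaging out the private coins gives a probabilistic scheduler in the sense of [9]. The scheduler knows the network, the payoffs and the noise level. It can neither foresee nor alter the outcome of a revision.

**Definition 1.** The *schedule* is the random sequence $(v_1,v_2,\dots)$. A scheduler is *blind* if it generates the schedule without looking at the states. A *counterfeit* of a blind scheduler is any scheduler whose schedule has the same law.

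The *random scheduler* is the blind scheduler whose choices are independent and uniform on $V$. A *contagion scheduler* $D$ is a blind scheduler that draws $v_{t+1}$ from a fixed distribution $D_{v_t}$. As in [9], we require that $D_v(v)>0$ and that the resulting walk be irreducible. The further assumption of weak reversibility made there will not be needed. The random scheduler is a contagion scheduler.

**Definition 2.** A scheduler is *$L$-covering* if, given any initial segment of its schedule, the next $L$ steps include every agent with probability at least $1/2$. Its *entropy rate* is $\limsup_{T\to\infty}H(v_1,\dots,v_T)/T$, where $H$ is Shannon entropy in nats.

Both notions depend only on the law of the schedule.

### 2.2 Peyton Young's model of norm diffusion

Neighbors play a symmetric game with the following payoffs.

| | **A** | **B** |
|---|---|---|
| **A** | $a,a$ | $c,d$ |
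| **B** | $d,c$ | $b,b$ |

Put $\alpha=a-d$ and $\gamma=b-c$. We assume $\alpha>\gamma>0$, so that **A** is risk-dominant. Let $W_v^A$ and $W_v^B$ be the total weights of the edges from $v$ to neighbors playing **A** and **B**. When scheduled, $v$ chooses **A** with odds

$$\exp\big(\beta(\alpha W_v^A-\gamma W_v^B)\big),\tag{1}$$

using fresh randomness. Here $\beta>0$, and odds $\lambda$ means probability $\lambda/(1+\lambda)$.

The game has the potential

$$\rho(x)=\alpha\sum_{uv\in E:\ x_u=x_v=\mathbf A}w_{uv}\;+\;\gamma\sum_{uv\in E:\ x_u=x_v=\mathbf B}w_{uv}.$$

Let $\mu(x)\propto e^{\beta\rho(x)}$ be the Gibbs distribution. A revision by $v$ resamples $x_v$ from $\mu$, conditioned on the other coordinates. We denote its transition matrix by $K_v$.

### 2.3 Stochastic stability

An adaptive scheduler need not induce an irreducible Markov chain, so we use long-run frequencies in place of stationary distributions.

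**Definition 3.** Fix a network and an initial state. A family of schedulers indexed by $\beta$ *selects* the state $z$ if

$$\lim_{\beta\to\infty}\ \liminf_{T\to\infty}\ \frac1T\sum_{t=1}^T\Pr[x_t=z]=1.$$

For irreducible chains this says that the stationary distribution concentrates on $z$, so that $z$ is the unique stochastically stable state. The random scheduler selects "all **A**".

Now suppose that all weights are one. A set $S$ is *$r$-close-knit* if, for every nonempty $S'\subseteq S$, at least $r\sum_{v\in S'}d_v$ edges have one end in $S'$ and the other in $S$. A graph is *$(r,m)$-close-knit* if every vertex lies in such a set of size $m$. The *$p$-inertia* is the largest expected time, over initial states, until at least $(1-p)n$ agents play **A**.

For comparison we recall Young's theorem [15], in the discrete-time form of [9]. Fix $r>r^*=\gamma/(\alpha+\gamma)$, $m$ and $p>0$. For every sufficiently large $\beta$, the $p$-inertia of $(r,m)$-close-knit graphs under the random scheduler is $O(n)$.

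## 3 Results

We begin with a fixed network and vanishing noise. Here the scheduler can hide its interventions among the repetitions that the schedule contains anyway.

**Theorem 1.** *Fix a network and a contagion scheduler $D$. Let $z$ be a strict Nash equilibrium, for instance "all **B**". Let $\epsilon_v$ be the probability that $v$ changes its strategy when scheduled in state $z$.*

*(i) Suppose $\epsilon_v\le D_v(v)$ for all $v$, which holds for large $\beta$. Then $D$ has a counterfeit under which, from any initial state, the system almost surely reaches $z$ and afterwards never differs from $z$ at more than one agent. These counterfeits select $z$.*

*(ii) If some counterfeit of $D$, started at $z$, almost surely never lets two agents differ from $z$ at once, then $\epsilon_v\le D_v(v)$ for all $v$.*

*(iii) Every state selected by a family of counterfeits of $D$ is a Nash equilibrium.*

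*Proof.* (i) Draw $v_1$ as $D$ does. After a revision by $v=v_t$, choose $v_{t+1}$ as follows, where $\delta_v$ is the point mass at $v$.

1. Suppose $x_{t-1}$ agrees with $z$ outside $v$. If $x_t\ne z$, put $v_{t+1}=v$. If $x_t=z$, draw $v_{t+1}$ from $(D_v-\epsilon_v\delta_v)/(1-\epsilon_v)$.
2. Otherwise draw $v_{t+1}$ from $D_v$.

Condition on the entire history up to and including the choice of $v_t$. In the first case $x_t\neq z$ has probability $\epsilon_v$. So in both cases $v_{t+1}$ has conditional law $D_v$, and the scheduler is a counterfeit.

From every agent there is a walk of at most $n^2$ steps, allowed by $D$, that visits all agents. Consider the event that the scheduler follows this walk, and each agent chooses its strategy in $z$, until $z$ is reached. Only rule 2 is used on the way, so the probability of this event is bounded below. Thus $z$ is reached almost surely. From then on rule 1 always applies, and at each step the state differs from $z$ with probability at most $\max_v\epsilon_v$. This tends to zero as $\beta\to\infty$.

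(ii) Choose $t$ with $\Pr[v_t=v]>0$. Whenever $v$ is scheduled, all other agents must agree with $z$, since otherwise two agents would differ from $z$ with positive probability. For the same reason, $v$ must be scheduled again for as long as it deviates. Hence, for all $j$,

$$\Pr[v_t=v]\,\epsilon_v^{\,j}\le\Pr[v_t=\dots=v_{t+j}=v]=\Pr[v_t=v]\,D_v(v)^j .$$

(iii) Suppose $v$ has a strictly better reply in state $y$. Whatever the current state, a revision by $v$ results in $y$ with probability less than $1/2$. So $\Pr[x_t\ne y]\ge\Pr[v_t=v]/2$. The time average of the right side has a positive limit that does not depend on $\beta$. ∎

### 3.1 Main result: Counterfeiting the random scheduler at constant noise

At a fixed noise level, mistakes may occur in a constant fraction of the steps, while the random scheduler repeats an agent only once in $n$ steps. A counterfeit must therefore leave many mistakes standing at the same time. It must keep them from influencing other agents, and it must remain exactly uniform after every initial segment of the schedule, however unlikely.

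**Theorem 2.** *Put $N=e^{\beta\gamma}$, $k=\lceil4(\alpha+\gamma)/\gamma\rceil$ and $g=\lfloor N\rfloor-3k-7$.*

*(i) Suppose $g\ge1$. On every network the random scheduler has a counterfeit such that, starting from "all **B**", almost surely at every step:*

- *at most $\lceil n/g\rceil$ agents play **A**, and*
- ***B** is the strict best reply of the scheduled agent.*

*(ii) On the star with $n$ vertices and unit weights, for every $\beta$, every initial state and every counterfeit of the random scheduler, with positive probability at least $n/(N+1)-1$ agents play **A** at some time.*

In particular, for each $r>0$ there is a $\beta_0$, depending only on $r$ and the payoffs, such that for $\beta\ge\beta_0$ the number of adopters can be kept at most $\lceil rn\rceil$ forever. The scheduler of [9] needs no lower bound on $\beta$. Part (ii) shows that a counterfeit does.

*Proof.* We first solve a scheduling problem that does not mention the game. Let $V=\{1,\dots,n\}$. Each agent $v$ comes with a number $\lambda_v>0$ and a set $R(v)\subseteq V\setminus\{v\}$. Initially no agent is *marked*. Whenever $v$ is scheduled its mark is redrawn: it is marked with odds $\lambda_v$, independently of the past. We want never to schedule a member of $R(v)$ while $v$ is marked.

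Call $u$ and $v$ *rivals* if $u\in R(v)$ and $v\in R(u)$. Let $R^-(v)$ be the set of members of $R(v)$ that are not rivals of $v$.

**Claim 1.** *Suppose that the following hold for some $\sigma\in[0,1)$.*

*(a) If $u\in R^-(v)$, then $u<v$.*

*(b) For every agent $u$ and every set $F$ containing no two rivals, $\sum_{v\in F:\,u\in R(v)}\lambda_v\le\sigma$.*

*(c) For every $v$, $\ \lambda_v\big(|R(v)|+\sum_{u\in R^-(v)}1/\lambda_u\big)\le1-\sigma$.*

*Then the next agent can be chosen, using only the past schedule and the current marks, so that the schedule is independent and uniform and no member of $R(v)$ is scheduled while $v$ is marked.*

*Proof of Claim 1.* Call $v$ *pending* if it has been scheduled and no member of $R(v)$ has been scheduled since its last turn. The set $F$ of pending agents is determined by the past schedule. It contains no two rivals, because the one scheduled later ends the pending status of the other. Define

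$$\theta_v=\begin{cases}1&\text{if }v\notin F,\\ 0&\text{if }v\in F\text{ is marked},\\ 1+\lambda_v&\text{if }v\in F\text{ is unmarked.}\end{cases}$$

*The rule.* Before each step we compute weights in $n$ stages, starting from $q_0(u)=1$ for all $u$. At stage $v=1,\dots,n$ put $S_v=\sum_{u\in R(v)}q_{v-1}(u)$ and

$$q_v(u)=\begin{cases}\theta_v\,q_{v-1}(u)&\text{if }u\in R(v),\\ q_{v-1}(v)+(1-\theta_v)S_v&\text{if }u=v,\\ q_{v-1}(u)&\text{otherwise.}\end{cases}$$

Thus a marked pending agent takes over the turns of $R(v)$, and an unmarked pending agent pays them back. Every stage preserves the total weight $n$. We schedule $u$ with probability $q_n(u)/n$.

Put $f_u=1+(1-\theta_u)S_u$. Then

$$q_j(u)=\Big(\prod_{v\le j:\ u\in R(v)}\theta_v\Big)\cdot\begin{cases}1&\text{if }j<u,\\ f_u&\text{if }j\ge u.\end{cases}\tag{2}$$

For $u\notin F$ this is clear, since stage $u$ does nothing and $f_u=1$. Let $u\in F$. By (a), every $v<u$ with $u\in R(v)$ is a rival of $u$, so it has $\theta_v=1$. Hence $q_{u-1}(u)=1$ and $q_u(u)=f_u$, which gives (2).

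*The weights are nonnegative.* By (b), the product in (2) lies between $0$ and $e^\sigma\le1/(1-\sigma)$. We show by induction on $v$ that

$$0\le f_v\le1+1/\lambda_v .$$

This is trivial for $v\notin F$, so let $v\in F$. A member $u$ of $R(v)$ either lies outside $F$, and then $f_u=1$, or belongs to $R^-(v)$. By (2), the induction hypothesis and (c),

$$0\le S_v\le\frac1{1-\sigma}\Big(|R(v)|+\sum_{u\in R^-(v)}\frac1{\lambda_u}\Big)\le\frac1{\lambda_v}.$$

Since $f_v$ equals $1+S_v$ or $1-\lambda_vS_v$, the induction is complete. So the rule is well defined for every assignment of marks.

*The rule is safe.* An agent is pending at the moment it becomes marked. While $v$ is marked and pending, (2) gives $q_n(u)=0$ for all $u\in R(v)$. So $v$ stays pending, and no member of $R(v)$ is scheduled, for as long as $v$ is marked.

*The schedule is uniform.* We prove the following by induction on $t$:

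> Given $v_1,\dots,v_t$, the marks of the pending agents are independent, and $v\in F$ is marked with odds $\lambda_v$.

For $t=0$ the set $F$ is empty. Assume the statement for $t$, and let $\mathbb E$ denote expectation given $v_1,\dots,v_t$. The variables $\theta_v$ are then independent with mean one. Fix an agent $u$, and let

$$F_u=\{v\in F:\ v\ne u,\ u\notin R(v)\}.$$

For any function $\varphi$ of the marks on $F_u$,

$$\mathbb E\big[\varphi\,\mathbf 1\{v_{t+1}=u\}\big]=\frac1n\,\mathbb E\Big[\varphi\,\big(1+(1-\theta_u)S_u\big)\prod_{v:\,u\in R(v)}\theta_v\Big]=\frac1n\,\mathbb E[\varphi].\tag{3}$$

To obtain the last equality, first average over $\theta_u$. It occurs only in the factor $1-\theta_u$, because $S_u$ is a function of $\theta_1,\dots,\theta_{u-1}$ and $u\notin R(u)$. The term containing $S_u$ therefore vanishes. The remaining factors $\theta_v$ have mean one and are independent of each other and of $\varphi$.

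Taking $\varphi=1$ in (3) shows that $v_{t+1}$ is uniform given $v_1,\dots,v_t$. Taking general $\varphi$ shows that conditioning on $v_{t+1}=u$ does not change the law of the marks on $F_u$. The new pending set is $F_u\cup\{u\}$, and the mark of $u$ is fresh. This completes the induction and proves the claim. ∎

**Choosing the sets $R(v)$.** We turn to part (i). Number the agents in order of nondecreasing degree, and put

$$\lambda_v=N^{-(d_v+1)/2}.$$

Partition $V$ into $\lceil n/g\rceil$ *blocks* of size at most $g$. For each agent $u$ and each $j$, list the neighbors of $u$ of degree $j$ in order of nonincreasing edge weight to $u$. Cut this list into consecutive *batches* of size $k$, of which the last may be shorter. The first batch of each list is a *leading batch of $u$*.

An agent $u\ne v$ belongs to $R(v)$ if at least one of the following holds.

1. $u$ is a neighbor of $v$ and $d_u\le2d_v$.
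2. $v$ lies in a leading batch of $u$.
3. $u$ and $v$ lie in a common batch.
4. $u$ and $v$ lie in the same block.

We check the hypotheses of Claim 1 with $\sigma=(2k+4)/N$. Since $N\ge3k+8>4$, we have $\sigma<1$ and

$$jN^{-(j+1)/2}\le\frac1N\ \ (j\ge1),\qquad\sum_{j\ge1}N^{-(j+1)/2}\le\frac2N,\qquad jN^{-(j+1)/4}\le\frac3N\ \ (j\ge3).\tag{4}$$

*Condition (a).* Rules 3 and 4 are symmetric, so any $u\in R^-(v)$ is a neighbor of $v$. Since $v\notin R(u)$, rule 1 gives

$$d_v\ge2d_u+1.\tag{5}$$

In particular $u<v$.

*Condition (b).* Fix $u$ and $F$. We use (4) to bound the contribution of each rule.

- With $j=\lceil d_u/2\rceil$, rule 1 gives at most $2j$ agents $v$, all of degree at least $j$. They contribute at most $2/N$.
- Rule 2 gives at most $k$ agents of each degree. They contribute at most $2k/N$.
- The agent $u$ lies in $d_u$ batches. The members of each have degree $d_u$ and are pairwise rivals, so $F$ contains at most one of them. Rule 3 contributes at most $1/N$.
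- Similarly, $F$ contains at most one member of the block of $u$. Rule 4 contributes at most $1/N$.

The total is at most $\sigma$.

*Condition (c).* Rules 1 and 2 involve only neighbors of $v$, so $|R(v)|\le d_v+(k-1)d_v+g$. By (4), $\lambda_v|R(v)|\le(k+g)/N$. If $R^-(v)$ is nonempty, then (5) gives $d_v\ge3$ and $1/\lambda_u\le N^{(d_v+1)/4}$ for each of its at most $d_v$ members. Hence

$$\lambda_v\sum_{u\in R^-(v)}\frac1{\lambda_u}\le d_vN^{-(d_v+1)/4}\le\frac3N.$$

Finally, $(k+g+3)/N\le1-\sigma$ by the choice of $g$.

**Running the game.** The scheduler keeps the marks in its memory and chooses agents by the rule of Claim 1. It maintains the invariant that every agent playing **A** is marked. This holds initially.

The safety of the rule implies that two rivals are never marked at once. Suppose that $u$ is scheduled, and put $W_u=W_u^A+W_u^B$. By rule 2, no member of a leading batch of $u$ is marked. By rule 3, each other batch of $u$ has at most one marked member. The edge from $u$ to that member weighs at most $1/k$ of the total weight from $u$ to the preceding batch. Therefore $W_u^A\le W_u/k$. For $d_u\ge2$ we get

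$$\gamma W_u^B-\alpha W_u^A=\gamma W_u-(\alpha+\gamma)W_u^A\ \ge\ \tfrac34\gamma W_u\ \ge\ \tfrac34\gamma d_u\ \ge\ \gamma\,\frac{d_u+1}2 .$$

For $d_u=1$ the only neighbor lies in a leading batch. Then $W_u^A=0$, and the final bound holds again. So **B** is the strict best reply of $u$. By (1), the probability $\pi$ that $u$ chooses **A** is at most $p_u=\lambda_u/(1+\lambda_u)$.

If $u$ chooses **A**, the scheduler marks it. If $u$ chooses **B**, the scheduler marks it with probability $(p_u-\pi)/(1-\pi)$ and unmarks it otherwise. This preserves the invariant. Given the entire history up to the choice of $u$, the agent is marked with probability exactly $p_u$. The marks therefore behave as Claim 1 requires, and the schedule is independent and uniform. By rule 4, each block has at most one marked agent. This proves (i).

**The lower bound.** On the star, a scheduled leaf chooses **A** with probability at least $1/(N+1)$ in every state. Let $Y$ be a largest set that, with positive probability at some time $t$, is the set of leaves playing **A**. Call this probability $p$.

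Whenever the leaves playing **A** are those of $Y$, the scheduler must choose the center or a member of $Y$. Any other choice would produce a larger set with positive probability. Each permitted step preserves $Y$ with probability at least $1/(N+1)$. Considering the event that the $j$ agents scheduled after time $t$ all lie in $Y$ or at the center, we get

$$p\,(N+1)^{-j}\le\Big(\frac{|Y|+1}n\Big)^j\qquad\text{for all }j.$$

Taking $j$th roots and letting $j\to\infty$ gives $|Y|+1\ge n/(N+1)$. This proves (ii). ∎

The scheduler is explicit. Besides the current state it stores two bits per agent, and it performs polynomially many arithmetic operations per step.

### 3.2 The inertia of diffusion of norms under counterfeit scheduling

Theorem 2 makes the $p$-inertia infinite whenever $\lceil n/g\rceil<(1-p)n$, on close-knit networks as on all others. On some close-knit networks a counterfeit can also reverse the direction of diffusion.

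Fix $m$ large enough that

$$\gamma(m-1)>2\alpha\qquad\text{and}\qquad r:=\frac{m-1}{2(m+1)}>r^*.$$

This is possible because $r^*<1/2$. For $\ell\ge3$ let $G_\ell$ be the Cartesian product of a cycle of length $\ell$ and a complete graph on $m$ vertices, with unit weights. It has $n=\ell m$ vertices of degree $m+1$, partitioned into $\ell$ cliques of size $m$. Any $j$ vertices of one of these cliques meet at least $j(m-1)/2$ of its edges, so $G_\ell$ is $(r,m)$-close-knit. Under the random scheduler at small noise, **A** therefore spreads in linear time.

**Theorem 3.** *Suppose that $\eta:=1/(1+e^{\beta(\gamma(m-1)-2\alpha)})$ is at most $1/m$. There is a $\kappa>0$, independent of $\ell$, such that the random scheduler on $G_\ell$ has a counterfeit with*

$$\Pr[\,v\text{ plays }\mathbf A\text{ at time }t\,]\le\eta+2e^{-\kappa t/n}$$

*for every initial state, every agent $v$ and every $t$.*

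*Proof.* Each clique keeps a pointer to one of its members. The initial pointers are independent and uniform. Draw in advance independent uniform cliques $I_1,I_2,\dots$. At step $t$, schedule the agent $v$ indicated by the pointer of $I_t$. Then reset that pointer as follows, where $U$ is the uniform distribution on $I_t$.

1. Suppose all other members of $I_t$ play **B**. Then $v$ had some probability $\pi\le\eta$ of choosing **A**. If it did so, leave the pointer at $v$. Otherwise draw the pointer from $(U-\pi\delta_v)/(1-\pi)$.
2. If another member of $I_t$ plays **A**, draw the pointer from $U$.

Condition on the sequence $(I_t)$. In both cases the new pointer has law $U$, given the entire history before step $t$. The pointer draws are therefore independent and uniform in their cliques, and each is used at most once. So the schedule is independent and uniform on $V$.

Once a clique is "all **B**", rule 1 applies at all its later turns. It then contains an agent playing **A** only if its most recent turn produced one. Such a turn does so with probability at most $\eta$.

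It remains to bound the time until a clique first becomes "all **B**". At any turn, the scheduled agent chooses **B** with probability at least $\zeta=1/(1+e^{\beta\alpha(m+1)})$. If the clique is still not "all **B**" after this choice, rule 2 applies, and the pointer moves to an agent playing **A** with probability at least $1/m$. Hence any $m+1$ consecutive turns of the clique succeed with conditional probability at least $\xi=(\zeta/m)^{m+1}\le1/2$.

Put $s=(1-\xi)^{1/(m+1)}$. The probability of no success in $J$ turns is at most $2s^J$. The number of turns of a clique by time $t$ is binomial with parameters $t$ and $1/\ell$, so $\mathbb E[s^J]\le e^{-(1-s)t/\ell}$. Take $\kappa=m(1-s)$. ∎

### 3.3 The entropy needed to overturn risk dominance

A counterfeit hides its reactions in the randomness of the schedule. We now determine how much randomness any fair adversary needs. A *path* is a sequence of states in which consecutive states differ at one agent. Define

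$$\Gamma=\max_x\ \min_{P}\ \max_{y\in P}\ \big(\rho(x)-\rho(y)\big),$$

where $P$ ranges over paths from $x$ to "all **A**". This barrier governs the convergence time under random scheduling [7, 11]. It is positive because "all **B**" is a strict equilibrium.

**Theorem 4.** *Fix the network and the payoffs, and let $\beta\to\infty$.*

*(i) For every fixed $L$ and every initial state, any family of $L$-covering schedulers with entropy rate $o(e^{-\beta\Gamma})$ selects "all **A**".*

*(ii) For some initial state there is a family of $4(n+1)$-covering schedulers, with entropy rate $O(\beta e^{-\beta\Gamma})$, under which "all **A**" is never reached.*

*Proof.* (i) We first treat schedules drawn in advance. The next claim combines two standard arguments: the path bound of Holley and Stroock [7], and the analysis of a scan as a product of projections (see [6]). Constants may depend on the network, the payoffs and $L$.

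**Claim 2.** *There is a constant $c_0>0$ and, for large $\beta$, a multiple $T=O(\beta e^{\beta\Gamma})$ of $L$ with the following property. Let $\omega$ be a random word in $V^T$, cut into segments of length $L$. Suppose each segment contains all agents with probability at least $1/2$, given the earlier segments. Then running $\omega$ blindly from any state ends in "all **A**" with probability at least $1-e^{-c_0\beta}$.*

*Proof of Claim 2.* Each $K_v$ is the orthogonal projection in $L^2(\mu)$ onto the functions that do not depend on $x_v$. Let $f$ have mean zero. Summing over unordered pairs of states that differ at one agent,

$$\sum_v\|f-K_vf\|^2=\sum_{\{y,y'\}}\frac{\mu(y)\mu(y')}{\mu(y)+\mu(y')}\big(f(y)-f(y')\big)^2 .$$

Each coefficient is at least $\frac12\min(\mu(y),\mu(y'))$. Join every state $x$ to "all **A**" by a simple path whose states $y$ all satisfy $\mu(x)\le e^{\beta\Gamma}\mu(y)$. There are $2^n$ paths, each of length less than $2^n$. The Cauchy–Schwarz inequality gives

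$$\|f\|^2\le\sum_x\mu(x)\big(f(x)-f(\text{all }\mathbf A)\big)^2\le2\cdot4^ne^{\beta\Gamma}\sum_v\|f-K_vf\|^2.\tag{6}$$

Let $u_1,\dots,u_L$ include all agents. Put $f_0=f$ and $f_i=K_{u_i}f_{i-1}$. By orthogonality,

$$\Delta:=\|f\|^2-\|f_L\|^2=\sum_i\|f_i-f_{i-1}\|^2 .$$

If $v=u_i$, then $f_i$ does not depend on $x_v$, so $\|f-K_vf\|^2\le\|f-f_i\|^2\le L\Delta$. By (6),

$$\|f_L\|\le(1-\tau/2)\|f\|,\qquad\text{where }\tau=\frac{e^{-\beta\Gamma}}{2\cdot4^n\,nL}.$$

A segment that misses some agent does not increase the norm.

Now let $f$ be the centered indicator of the set $Z$ of states other than "all **A**". Averaging over $\omega$, the probability of ending in $Z$ from the state $x$ is at most

$$\mu(Z)+\mu(x)^{-1/2}(1-\tau/4)^{T/L}.$$

We have $\mu(Z)\le2^ne^{-\beta(\alpha-\gamma)}$ and $\mu(x)\ge e^{-O(\beta)}$. The claim follows with $c_0=(\alpha-\gamma)/2$ and $T$ a large enough multiple of $L\lceil\beta/\tau\rceil$. ∎

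We pass to adaptive schedulers by a change of measure, of the kind used for feedback control in thermodynamics [13]. Fix a time $s$ and condition on $v_1,\dots,v_s$. Let $P$ be the resulting joint law of the word $\omega=(v_{s+1},\dots,v_{s+T})$ and the states $x_s,\dots,x_{s+T}$. Define another law by

$$Q(\omega,x_s,\dots,x_{s+T})=P(\omega)\,P(x_s)\prod_{t=s+1}^{s+T}K_{v_t}(x_{t-1},x_t).$$

Under $Q$ the word has the same law but is run blindly. By Claim 2, $Q[x_{s+T}\in Z]\le e^{-c_0\beta}$.

By the chain rule, $P$ equals $P(x_s)\prod_tK_{v_t}(x_{t-1},x_t)$ times the conditional probabilities of the scheduler's choices. These are at most one, so $P/Q\le1/P(\omega)$. Hence the relative entropy of $P$ with respect to $Q$ is at most the entropy of $\omega$. On the other hand, for any event $\mathcal E$ this relative entropy is at least $P(\mathcal E)\ln(1/Q(\mathcal E))-\ln2$, by the data processing inequality.

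Write $H_s=H(v_1,\dots,v_s)$. Averaging over $v_1,\dots,v_s$, we obtain

$$\Pr[x_{s+T}\in Z]\le\frac{H_{s+T}-H_s+\ln2}{c_0\beta}.$$

Moreover $\sum_{s<M}(H_{s+T}-H_s)\le TH_{M+T}$. So if the entropy rate is $h$, the upper long-run frequency of $Z$ is at most

$$\frac{Th+\ln2}{c_0\beta}=O\big(he^{\beta\Gamma}+1/\beta\big).$$

This tends to zero.

(ii) Let $z$ attain the outer maximum in the definition of $\Gamma$. Let $C$ be the set of states reachable from $z$ by paths on which $\rho>\rho(z)-\Gamma$. Then $C$ does not contain "all **A**". Every state $y\notin C$ adjacent to $C$ has $\rho(y)\le\rho(z)-\Gamma$. Such a state has lower potential than all states of $C$, so it is not "all **A**" either.

Start at $z$ and give the agents turns in a fixed cyclic order. If a revision takes the system out of $C$, prolong the turn by repeating the same agent until the system returns. Then "all **A**" is never reached.

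Suppose a turn starts in $x\in C$, and a change of strategy would lead to $y\notin C$. The expected number of repetitions is then $\mu(y)/\mu(x)<1$. Given any history, the rest of the current turn and each later turn thus have expected length at most two. By Markov's inequality the scheduler is $4(n+1)$-covering.

The transition matrix of a complete turn is reversible with respect to the restriction of $\mu$ to $C$. By induction, each turn therefore starts in $x$ with probability at most $\mu(x)/\mu(z)$. Summing over the states $y\notin C$ adjacent to $C$, the expected number of repetitions in any turn is at most

$$\sum_y\frac{\mu(y)}{\mu(z)}\le p:=2^ne^{-\beta\Gamma}.$$

The first $M$ steps thus contain at most $pM$ repetitions in expectation. The schedule is determined by which steps are repetitions. When $p\le1/2$, subadditivity and concavity of entropy give

$$\frac{H(v_1,\dots,v_M)}{M}\le p\ln\frac1p+(1-p)\ln\frac1{1-p}=O(\beta e^{-\beta\Gamma}).\qquad∎$$

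For a blind scheduler the laws $P$ and $Q$ above coincide. Blind $L$-covering schedulers therefore select "all **A**" whatever their entropy rate. In particular, the selection of "all **A**" under contagion [9] does not require weak reversibility.

## 4 Conclusions

The positive results of [9] cannot be extended to adaptive schedulers by any condition on the law of the schedule that the random scheduler, or some fixed contagion scheduler, satisfies. For the random scheduler this remains true at constant noise in arbitrarily large populations. A guarantee must either restrict how the schedule depends on the states or exclude the random scheduler itself, as the entropy condition of Theorem 4 does.

Our counterfeits use the exact parameters of the model, and they are hidden only from an observer who sees the schedule and not the strategies. Two quantitative questions remain open. One is to find the best bound in Theorem 2 for each individual network. The other is to close the gap of a factor $\beta$ in Theorem 4.
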